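# Score-Based Asynchronous Dropout Can Fail to Learn XOR at Every Large Width

Claude

*Autonomous unpublished manuscript*

## Abstract

`Hetero AsyncDrop` (Dun et al., 2023) ranks filters by their distance from initialization and withholds the top-ranked ones from the fastest device. We show that the guarantee given for random masks does not extend to this rule on non-i.i.d. data. For every dropout rate $\rho\in(0,1/3]$, we construct a two-device problem on which the fastest device's XOR labels are never learned, with high probability at each sufficiently large width. The example uses that paper's one-hidden-layer ReLU model and stale-gradient recursion, with small Gaussian initialization, a generic small step size, and one unmasked opening job per device.

For mirrored initialization and one local step, we then determine how much can be guaranteed. Under the same recursion, the worst-case training error of the best iterate has order $\rho\,y^\top H^{-1}y$, up to a factor of the delay bound, where $H$ is the neural tangent kernel. We also identify, for every dataset, the critical dropout rate above which the fastest device can stall near initialization.

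## 1 Introduction

**Background on asynchronous dropout.** Devices in Federated Learning (FL) differ in speed and in data. Dun et al. [1] let each device train a submodel and return it without waiting for the others. Their first method, `AsyncDrop`, chooses submodels at random. For a wide one-hidden-layer CNN and shared data, they state linear convergence to a neighborhood of zero loss. The neighborhood vanishes with the initialization scale $\kappa$, whatever the dropout rate.

**From random masks to scores.** Their second method, `Hetero AsyncDrop`, targets non-i.i.d. data and is the more accurate one in their experiments. It scores each filter by $\|w_r-w_{r,0}\|_1$. Fast devices drop the filters that have moved most, and slow devices drop those that have moved least. No guarantee is given for this rule.

**What does this work ask?**

> *How much of the guarantee for random masks survives when the masks follow the scores?*

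A ReLU network can fit nonlinear structure in a cluster of inputs only through filters whose hyperplanes cut the cluster. If the cluster is narrow, these filters are rare, so each must move far. The score rule removes them as soon as they get ahead of the others. Our contributions are as follows.

- **A permanent failure (Theorem 4.1).** We give the fastest of two devices images with a few free pixels and a constant background. Under the training conditions listed in the abstract, and for any bounded labels with a small affine part, the network stays nearly affine in those pixels forever. This covers XOR and, as the number of pixels grows, almost all Boolean functions. Random masks fit the same data.
- **A critical dropout rate (Theorem 5.1).** For mirrored initialization and one local step, we find an exact threshold for each dataset. Below it, no mask can make the fastest device's gradient vanish at positive loss near initialization. Above it, the score rule stalls for suitable labels.
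- **A tight error floor (Theorem 5.2).** In that setting, with stale-gradient updates and delay bound $E$, every mask rule attains error $O(E\rho\,y^\top H^{-1}y)$ at some iterate. The score rule can have error $\Omega(\rho\,y^\top H^{-1}y)$ at every iterate.

## 2 Problem Setup

**The network.** We use the model of [1]. An input $x$ has patches $\hat x^{(1)},\dots,\hat x^{(p)}$ of norm at most one. A mask $M\subseteq[m]$ defines the submodel
$$f_M(x,W)=\sum_{r\in M}\sum_{j=1}^p a_{rj}\,\sigma(\langle w_r,\hat x^{(j)}\rangle),$$
where $\sigma$ is the ReLU and only $W$ is trained. A filter is *active* on a patch if their inner product is nonnegative, and $\sigma'$ is the indicator of this event. For dropout rate $\rho\in(0,1)$, set $\xi=1-\rho$. The global model is $u_t=\xi f_{[m]}(\cdot,W_t)$.

Device $i$ holds a set $\mathcal D_i$ of $n_i$ samples. Its loss and the global training error are
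$$L_{i,M}(W)=\frac1{2n_i}\sum_{(x,y)\in\mathcal D_i}(f_M(x,W)-y)^2,\qquad \mathrm{err}_t=\max_i\frac1{n_i}\sum_{(x,y)\in\mathcal D_i}(u_t(x)-y)^2.$$
We write $H$ for the infinite-width neural tangent kernel (NTK) matrix of the pooled data, and $\lambda_0=\lambda_{\min}(H)$.

**Initialization and groups.** As [1] allows, filters are scored and dropped in predefined groups.

- *Independent initialization* is that of [1]. The $w_{r,0}\sim\mathcal N(0,\kappa^2I)$ and the uniform $a_{rj}\in\{\pm1/(p\sqrt m)\}$ are independent. Each filter is a group.
- In *mirrored initialization*, a group consists of $g$ such filters and a copy of each with $a_r$ negated. Every group initially outputs zero.

With $G$ groups, put $k=\lfloor\rho G\rfloor$.

**Asynchronous training.** Update $t=0,1,\dots$ is a job of device $i_t$. The job reads $W_{\tau_t}$, where $\tau_t\le t$, and receives a mask $M_t$. It takes $l$ gradient steps of constant size $\eta$ on $L_{i_t,M_t}$, ending at $\widetilde W_t$. A device reads only after its previous job has been written. For $\alpha\in(0,1]$, there are two write rules:
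$$W_{t+1}=W_t+\alpha(\widetilde W_t-W_{\tau_t}),\tag{1}$$
$$W_{t+1}=W_t+\alpha\,M_t\odot(\widetilde W_t-W_t).\tag{2}$$
Rule (1) with $l=\alpha=1$ is the stale-gradient recursion analyzed in [1]. Rule (2) appears in its pseudocode. They agree when jobs do not overlap.

A schedule is *$E$-bounded* if $t-\tau_t\le E$ and every device appears among any $E$ consecutive updates.

**The score rule.** Groups are ranked by their $\ell_1$ distance from initialization in $W_{\tau_t}$. Each device drops a window of $k$ consecutive ranks. Device 1, the fastest, drops the $k$ largest scores.

## 3 Challenges for Adaptive Masks and Related Work

**Challenges.** Three things could undo a stall. Dropped filters still move on other devices. The score threshold can rise and release them. Finally, a mask correlated with the signs $a_r$ can produce an output of order $\kappa\sqrt m$. We must control all three over infinite time.

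**Related work.** The closest analysis is that of Liao and Kyrillidis [2], on which [1] builds. They prove that random masks keep the least NTK eigenvalue bounded away from zero. Theorem 5.1 determines when this holds for all masks of a given size. Mianjy and Arora [3] and recent large-network limits [4] also treat random masks. Shulgin and Richtárik [5] exhibit an irreducible bias on quadratics, with masks that do not depend on the iterates.

Zhou et al. [6] allow adaptive masks for smooth losses when every parameter is covered by some device. Their residual term scales with $\|W\|^2$, which grows linearly with the width here. FLuID [7] and FIARSE [8] select submodels by update size and by weight importance, respectively. We know of no earlier lower bound for the score rule of [1].

We borrow the counting of activation changes from Du et al. [9], mirrored initialization from Chizat et al. [10], and the quantity $y^\top H^{-1}y$ from Arora et al. [11]. Our upper bounds adapt the standard comparator argument of [3, 12].

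## 4 A Problem That the Score Rule Never Learns

**The construction.** Take $p=1$, an integer $s\ge2$, $n=2^s$, and an odd $d\ge s+2$. Define
$$x_z=\frac{(z,1,\dots,1)}{\sqrt d}\quad(z\in\{\pm1\}^s),\qquad x_*=\frac{(-1,\dots,-1,1)}{\sqrt d}.$$

**Assumption 4.1 (Data).** Device 1 holds the $x_z$, with labels $y(z)\in[-1,1]$. Device 2 holds $x_*$, with label 1. Let $\hat y_0$ and $\hat y_j$ be the averages of $y(z)$ and $z_jy(z)$ over $z$. We require
$$\beta(y):=\sum_{j=0}^s|\hat y_j|\le\frac1{40E}.$$

**Assumption 4.2 (Training).** Initialization is independent, the write rule is (1), and the schedule is $E$-bounded. Since all scores start at zero, updates 0 and 1 are unmasked jobs of devices 2 and 1, respectively. All later jobs have $\tau_t\ge2$. In these jobs, device 1 drops the $k$ largest scores and device 2 drops the $k$ smallest.

**Theorem 4.1.** *Fix integers $s,E\ge2$ and $\varepsilon,\delta\in(0,1)$. There is $C=C(s,E,\varepsilon,\delta)$ with the following property. Let Assumptions 4.1 and 4.2 hold, with*
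$$\frac C{\sqrt d}\le\rho\le\frac13,\qquad 0<\kappa\le\frac1C,\qquad 0<\eta l\le\frac1{40E},$$
*and with $\eta$ outside a countable set that depends only on $\alpha$. For each sufficiently large $m$, the following holds with probability at least $1-\delta$, simultaneously for all such schedules and all ways of breaking ties. For every $t\ge0$, there is an affine function $h_t$ such that*
$$|u_t(x_z)-h_t(z)|\le\varepsilon\quad\text{and}\quad|u_t(x_z)|\le\beta(y)+\varepsilon\qquad\text{for all }z.$$

**Remark #1.** For XOR, $y(z)=z_1z_2$, we have $\beta(y)=0$. Hence $\mathrm{err}_t\ge(1-\varepsilon)^2$ forever, on a dataset of five samples. Uniformly random Boolean labels have $\mathbb E\beta(y)\le(s+1)2^{-s/2}$, so the theorem covers all but a fraction $40E(s+1)2^{-s/2}$ of them.

**Remark #2.** The inputs have unit norm, no two are parallel, and $\lambda_0\ge c_s/\sqrt d$ by Lemma A.1. The following routine baseline confirms that the score rule causes the failure.

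**Proposition 4.2.** *Take any data with $H\succ0$, and put $Q=y^\top H^{-1}y$. Use independent initialization, rule (1) with $l=\alpha=1$, a fixed $E$-bounded schedule, and $\eta\le1/(6E)$. Let each job keep each filter independently with probability $\xi$. For fixed $T\ge2E$, with probability at least $1-\delta-o(1)$ as $m\to\infty$,*
$$\min_{t\le T}\mathrm{err}_t\le C_0E\left(\frac Q{\xi^2\eta T}+\frac{\kappa^2}\delta\right),$$
*where $C_0$ is an absolute constant.*

## 5 How Much Dropout Can the Score Rule Afford?

**A critical rate.** For $w\sim\mathcal N(0,I)$ and independent uniform signs $\epsilon_1,\dots,\epsilon_p$, let $\Psi$ be the matrix with columns
$$\frac1p\sum_{j=1}^p\epsilon_j\,\hat x^{(j)}\,\mathbb I\{\langle w,\hat x^{(j)}\rangle\ge0\},$$
one for each input of device 1. That device's NTK matrix is $\mathbb E\Psi^\top\Psi$. Define
$$\nu(v)=\mathbb P(\Psi v\ne0),\qquad \rho_*=\min_{v\ne0}\nu(v),\qquad \rho_g=1-(1-\rho_*)^g.$$
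Thus $\nu(v)$ is the fraction of filters that respond to a residual $v$. The minimum exists because $\Psi$ takes finitely many values.

**Theorem 5.1.** *Use mirrored initialization. Each statement holds with probability tending to one as $m\to\infty$.*

*(i) Let $\rho<\rho_g$. For constants $\lambda,R_0>0$ independent of $m$ and $\kappa$,*
$$\|\nabla L_{1,M}(W)\|^2\ge\lambda L_{1,M}(W)$$
*for all labels, all masks dropping at most $k$ groups, and all $W$ with $\max_r\|w_r-w_{r,0}\|\le\kappa R_0$.*

*(ii) Let the labels $y$ of device 1 satisfy $1-(1-\nu(y))^g<\rho$. Such nonzero labels exist exactly when $\rho>\rho_g$. Let $l=1$. Let any other devices have zero labels, and inputs supported on channels that device 1 does not use. Under the score rule,*
$$|u_t(x)|\le\eta\rho\|y\|_\infty\qquad\text{for every }t\text{ and every input }x.$$
*This holds for both write rules, every schedule, every tie-breaking, and any windows for the other devices.*

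**Remark #3.** We always have $\rho_*\ge\lambda_0/n_1$, since
$$\lambda_0\|v\|^2\le\mathbb E\|\Psi v\|^2\le n_1\|v\|^2\nu(v).$$
For $p=1$, linearly independent inputs have $\rho_*=1/2$. In contrast, any $n_1$ unit inputs in fixed dimension $d\ge2$ have $\rho_*=O_d(n_1^{-1/(d-1)})$. Indeed, for large $n_1$, some cap with radius of that order contains $d+1$ inputs. If $v$ is a linear dependence among them, then $\Psi v=0$ unless the filter's hyperplane separates two of them.

**Remark #4.** Coarser groups raise the threshold. If $\rho_*>0$, then part (i) applies whenever $g>\rho_*^{-1}\log(1/\xi)$.

**The error floor.** Part (i) alone does not give a small error, because changing the mask changes the loss. The next theorem provides such a bound.

**Theorem 5.2.** *Use mirrored initialization, rule (1) with $l=\alpha=1$, an $E$-bounded schedule, and $\eta\le1/(6E)$. There are absolute constants $c_0,C_0>0$ for which the following statements hold with probability tending to one as $m\to\infty$.*

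*(i) If $H\succ0$ and $Q=y^\top H^{-1}y>0$, every sequence of masks dropping at most $k$ groups satisfies*
$$\min_{t\le\lceil1/(\eta\rho)\rceil}\mathrm{err}_t\le C_0E\rho Q.$$

*(ii) Let $g=1$. For every $\rho\in(0,1)$ and $Q>0$, there is a two-device dataset, independent of $m$, with $H\succ0$ and $y^\top H^{-1}y=Q$, on which the score rule has*
$$\inf_{t\ge0}\mathrm{err}_t\ge c_0\rho Q.$$

## 6 Concluding Remarks

Equalizing the movement of filters is harmful when a task needs a few of them to move far. Random masks admit an arbitrarily small error at any fixed dropout rate. The score rule does not: in the setting of Theorem 5.2, its worst-case error has order $\rho\,y^\top H^{-1}y$ for fixed $E$.

These worst-case results contradict neither the random-mask theorem of [1] nor its experiments. We have not proved Theorem 4.1 for rule (2) with overlapping jobs. Theorem 5.1(ii) covers that rule under its own restrictions. We also leave open whether the factor $E$ in Theorem 5.2 is necessary.

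## A Proof of Theorem 4.1

Write $w_r=w_{r,0}+a_r\theta_r$ and $V_r=\|\theta_r\|_1/\sqrt d$. Ranking by $V_r$ is the same as ranking by score. Every input has entries $\pm1/\sqrt d$, so $|\langle\theta_r,x\rangle|\le V_r$. A local step on device $i$ changes a kept filter by
$$\theta_r\leftarrow\theta_r-\frac\eta{n_i}\sum_{(x,y)\in\mathcal D_i}(f_M(x,W)-y)\,\mathbb I\{\langle w_r,x\rangle\ge0\}\,x.\tag{3}$$
Set
$$\varepsilon_0=\frac{\min\{\varepsilon,1/(40E)\}}{s+2},\qquad \phi=2\sqrt{\frac{s+1}d},\qquad h=2\eta l\le\frac1{20E}.$$

### A.1 Activation Patterns

**Lemma A.1.** *For each of the $n+1$ inputs, a Gaussian filter is active on that input alone with probability at least $c_s/\sqrt d$. Consequently, $\lambda_0\ge c_s/\sqrt d$. The vectors $x_z$ and $-x_*$ all lie on the same side of the filter's hyperplane with probability at least $1-n\phi/2$.*

*Proof.* Take $w\sim\mathcal N(0,I)$. Direct substitution shows that $w$ is active only on $x_z$ if
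$$|w_j-z_j|\le\frac1{4s}\ \ (j\le s),\qquad w_d\in[-s-2,-s-1],\qquad \Big|\sum_{j>s}w_j+s-1\Big|\le\frac14.$$
It is active only on $x_*$ if $|w_j|\le1/s$ for $j\le s$, $w_d\in[0,1]$, and $\sum_{j>s}w_j\in[-3,-2]$.

In each case, the first two conditions have a positive probability depending only on $s$. Given these coordinates, the last condition places a centered Gaussian of variance $d-s-1$ in a subinterval of $[-4,4]$ of length at least $1/2$. This has probability at least $c/\sqrt d$.

A filter active only on $x$ contributes the coordinate projection onto that sample to the kernel. Hence $H\succeq(c_s/\sqrt d)I$.

Finally, any two of the vectors $x_z,-x_*$ are within distance $\phi$. A random hyperplane separates them with probability equal to their angle divided by $\pi$, which is at most $\phi/2$. Take a union bound over $n$ comparisons with one fixed vector. ∎

Call a filter *regular* if $|\langle w_{r,0},x\rangle|>14/\sqrt m$ for every input $x$. Its activation pattern equals its initial one whenever $V_r\le14$. A *class* consists of all regular filters with a given pattern.

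Let $A$ be the class active exactly on the $x_z$, and $B$ the class active only on $x_*$. Let $R$ contain all other filters, regular or not. Put $\mu_A=|A|/m$ and $\mu_B=|B|/m$.

### A.2 The Initial Output

**Lemma A.2.** *If $C$ and then $m$ are large enough, the following hold with probability at least $1-\delta$.*

*(a) $|A|,|B|\ge m/3\ge k$, and $|R|\le\min\{k,\varepsilon_0m/28\}$.*

*(b) For each input, some regular filter is active on that input alone.*

*(c) For each input $x$,*
$$\sum_{\text{classes }\mathcal C}\Big|\sum_{r\in\mathcal C}a_r\sigma(\langle w_{r,0},x\rangle)\Big|+\sum_{r\text{ irregular}}|a_r\langle w_{r,0},x\rangle|\le\frac{\varepsilon_0}2.$$

*Proof.* A filter is irregular with probability at most $14(n+1)/(\kappa\sqrt m)$. Thus $\mathbb P(r\in R)\le n\phi/2+o(1)$. By symmetry, $\mathbb P(r\in A)=\mathbb P(r\in B)$. For large $C$, we have $n\phi\le\min\{\rho,\varepsilon_0/28\}$. Hoeffding's inequality and Lemma A.1 give (a) and (b) with probability tending to one.

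For (c), independence of the signs bounds the expectation of each class term by $\kappa$. There are at most $2^{n+1}$ classes.

Now fix another input $x'$, possibly equal to $x$. The event $|\langle w_{r,0},x'\rangle|\le14/\sqrt m$ has probability at most $14/(\kappa\sqrt m)$. The component of $x$ orthogonal to $x'$ has norm at most $\phi$. Conditional on this event, the expectation of $|\langle w_{r,0},x\rangle|$ is therefore at most $14/\sqrt m+\kappa\phi$. Summing over $r$ and $x'$, the left side of (c) has expectation at most
$$2^{n+1}\kappa+14(n+1)\Big(\phi+\frac{14}{\kappa\sqrt m}\Big).$$
For large $C$ and $m$, this is below $\varepsilon_0\delta/(4(n+1))$. Apply Markov's inequality and a union bound over $x$. ∎

### A.3 Different Classes Do Not Tie

Part (c) controls masks that do not split classes. The next lemma will ensure that the relevant classes are never split.

**Lemma A.3.** *For $\eta$ outside a countable set depending only on $\alpha$, the following holds almost surely on event (b). In any run and at any time $t\ge2$, if regular filters retained their patterns throughout jobs $0,\dots,t-1$, then filters in different classes have different scores in $W_t$.*

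*Proof.* Let $r,r'$ belong to different classes. We may assume that $r$ is active on an input $x$ on which $r'$ is inactive. Choose a regular filter $r''$ active only on $x$.

Form a finite record of these choices, the signs $a$, the schedule and masks before $t$, and all activation indicators used in the local steps. Include vectors $\chi,\chi'\in\{\pm1\}^d$ satisfying
$$\|\theta_r(t)\|_1=\langle\chi,\theta_r(t)\rangle,\qquad \|\theta_{r'}(t)\|_1=\langle\chi',\theta_{r'}(t)\rangle.$$
Fix the record, and run (1) and (3) formally with its indicators in both the outputs and the gradients. Then
$$P(\eta,W_0)=\langle\chi,\theta_r(t)\rangle-\langle\chi',\theta_{r'}(t)\rangle$$
is polynomial in $\eta$ and jointly affine in $W_0$ and the labels. Its derivative with respect to $w_{r'',0}$ in direction $x$ is a polynomial in $\eta$, independent of $W_0$ and the labels.

To first order in $\eta$, every residual is evaluated at $W_0$, and $r''$ affects only the residual at $x$. The linear coefficient of this derivative is therefore
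$$-\frac{\alpha lNa_{r''}}{n_i}\langle\chi,x\rangle,$$
where device $i$ owns $x$, and $N$ counts its jobs before $t$ that kept both $r$ and $r''$. The unmasked opening job gives $N\ge1$. Since $d$ is odd, $\langle\chi,x\rangle\ne0$. So the derivative is a nonzero polynomial.

There are countably many records, even as $m,d,s,l$ vary. Exclude the roots of all these polynomials. For any remaining $\eta$, a tie forces $W_0$ into one of countably many hyperplanes. Their union has Gaussian measure zero. ∎

### A.4 Bounding the Scores for All Time

Work on the events of Lemmas A.2 and A.3. Put $\beta_j=|\hat y_j|+\varepsilon_0$, so that $\sum_j\beta_j<1/(20E)$. We prove the following by induction on $t$.

1. Filters in the same class have the same $\theta_r$.
2. The common vector $\theta_A$ has equal last $d-s$ coordinates. Writing $\langle\theta_A,x_z\rangle=c_0+\sum_{j=1}^sc_jz_j$, we have $|c_j|\le\beta_j/\mu_A$ for $0\le j\le s$.
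3. $\theta_B=b_tx_*$, with $0\le b_t\le5/(4\mu_B)<4$.
4. $V_A(t)<V_B(t)=b_t$ if $t\ge1$.
5. $V_r(t)\le13$ for every filter $r$.

We also prove that all local iterates have $V_r\le14$, and that each job changes each $V_r$ by at most $h$. The claims hold at $t=0$. Assume them through time $t$, and consider job $t$.

**Step 1: the mask.** Jobs 0 and 1 keep everything. For a later job, Lemma A.3 applies at the read time, and all scores in this step refer to that time.

Every filter with score above $V_B$ belongs to $R$. Since $|R|\le k\le|B|$, device 1 drops every filter above $V_B$ and keeps every filter below $V_B$. Likewise, device 2 drops every filter below $V_A$ and keeps every filter above $V_A$.

Thus device 1 keeps all of $A$ and can split only $B$. Device 2 keeps all of $B$ and can split only $A$. In each case, the split class is inactive on the device's data. It contributes neither output nor gradient, so claim 1 is preserved as long as the activation patterns are.

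**Step 2: the local steps.** We induct over the local steps. While all scores are at most 14, Lemma A.2(c) bounds the initial output of the kept filters by $\varepsilon_0/2$. The movement of filters in $R$ changes any output by at most $14|R|/m\le\varepsilon_0/2$. On the respective devices, therefore,
$$f_M(x_z)=\mu_A\langle\theta_A,x_z\rangle+e(z),\qquad f_M(x_*)=\mu_Bb+e_*,\qquad |e(z)|,|e_*|\le\varepsilon_0.\tag{4}$$
Substituting into (3) gives
$$c_j\leftarrow(1-\eta\omega_j\mu_A)c_j+\eta\omega_j(\hat y_j-\hat e_j),\tag{5}$$
$$b\leftarrow(1-\eta\mu_B)b+\eta(1-e_*),\tag{6}$$
where $\omega_0=(d-s)/d$, $\omega_j=1/d$ for $j\ge1$, and $\hat e_j$ is defined like $\hat y_j$.

These recursions preserve the bounds in claims 2 and 3. By (4), every residual is then at most 2 in absolute value. Each local step changes $V_r$ by at most $2\eta$, so all local scores are at most $13+h\le14$. This closes the local induction.

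Only device 1 moves $A$, and only device 2 moves $B$. Each reads after its own previous write. For these classes, rule (1) is thus a convex combination of the first and last local iterates. Claims 1–3 follow at time $t+1$.

**Step 3: $B$ stays above $A$.** Let $\gamma=\alpha\eta l$ and $t'=t+1$. By (5), one job increases $|c_j|$ by at most $\gamma\beta_j$. Also $|c_j|\le3\beta_j$, and $V_A=\sum_j|c_j|$. Hence
$$V_A(t')<\frac3{20E}\min\{\gamma t',1\}.$$
By (6), a local step of device 2 takes $b$ to at least $(1-\eta)b+3\eta/4$. A whole job takes it to at least $(1-\gamma')b+3\gamma'/4$, where
$$\gamma'=\alpha\big(1-(1-\eta)^l\big)\ge\gamma/2.$$
Device 2 wrote update 0, so it has written at least $t'/E$ of the first $t'$ updates. Consequently,
$$b_{t'}\ge\frac34\big(1-e^{-\gamma t'/(2E)}\big)\ge\frac3{16E}\min\{\gamma t',1\}.$$
This proves claim 4.

**Step 4: no filter escapes.** Suppose $V_r(t+1)>4$, and let $t_0\le t$ be the last time at which $V_r(t_0)\le4$. Then $t_0\ge2$, since one job changes $V_r$ by at most $h$.

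Jobs $t_0+E+1,\dots,t$ all read a score $V_r>4$. By Step 1, those of device 1 drop $r$ and those of device 2 keep it. From update $t_0+2E+1$ onward, each job of device 2 therefore reads the value of $w_r$ that is still current at its write. The preceding $2E+1$ updates add at most $(2E+1)h$ to the score.

Consider these remaining jobs of device 2. They move $\theta_r$ along $x_*$, and the length of any net move equals the absolute change in $\zeta=\sqrt m\langle w_r,x_*\rangle$. If one of them starts with $\zeta<0$, the filter does not move again through time $t+1$. Discard that job and all later ones.

Call a remaining job *interrupted* if $r$ is inactive at one of its local steps. Such a job starts with $\zeta\in[0,h]$ and ends with $|\zeta|\le2h$. The net move from the start of the first interrupted job to the end of the last has length at most $3h$.

Before and after that stretch, $\theta_r$ receives exactly the same increments as $\theta_B$. Each of these two stretches contributes a difference of two values of $b$, which is at most 4 in absolute value. If no job is interrupted, there is only one such stretch. In all cases,
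$$V_r(t+1)\le4+(2E+1)h+3h+8\le13.$$
This proves claim 5 and completes the induction.

**Conclusion.** Estimate (4) also holds for the full mask at every $W_t$. Take $h_t(z)=\xi\mu_A\langle\theta_A(t),x_z\rangle$. Then $|u_t(x_z)-h_t(z)|\le\varepsilon_0$, and
$$|u_t(x_z)|\le\sum_j\beta_j+\varepsilon_0\le\beta(y)+\varepsilon.\qquad∎$$

## B Proof of Theorem 5.1

### B.1 Below the Critical Rate

The *type* of a group is the stack of the matrices $\Psi$ of its $g$ independent filters at initialization. Let $N$ be the number of types with positive probability, and put $\epsilon=(\rho_g-\rho)/3$.

Call a group *stable* if $|\langle w_{r,0},\hat x\rangle|>\kappa R_0\|\hat x\|$ for all its filters and all nonzero patches of device 1. A stable group keeps its type throughout the stated neighborhood. Choose $R_0$ so that a group is unstable with probability less than $\epsilon$. With probability tending to one, at most $\epsilon G$ groups are unstable, and the empirical type frequencies have total absolute error less than $\epsilon$.

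Fix a mask. Call a type *present* if the mask keeps at least $\epsilon G/N$ stable groups of that type. The absent types have total empirical frequency at most $\rho+2\epsilon$. Their total probability is thus less than $\rho_g$.

By the definition of $\rho_g$, no nonzero vector is annihilated by every present type. Hence $\sum_{U\text{ present}}U^\top U\succ0$. There are finitely many sets of types, so its least eigenvalue is at least some $\lambda'>0$ independent of the mask and of $m$.

The Jacobian $J$ of the submodel on device 1 therefore satisfies
$$JJ^\top\succeq\frac{\epsilon\lambda'}{2gN}I.$$
Since $\nabla L_{1,M}=J^\top(f_M-y)/n_1$, part (i) follows with $\lambda=\epsilon\lambda'/(gNn_1)$. ∎

### B.2 Above the Critical Rate

Let $\Psi_r$ be the matrix of filter $r$ at initialization, and put $\Delta_r=\eta\Psi_ry/(n_1\sqrt m)$. Then $\|\Delta_r\|\le\eta\|y\|_\infty/\sqrt m$. With probability tending to one, at most $k$ groups contain a filter with $\Delta_r\ne0$.

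We claim that every global iterate satisfies $w_r=w_{r,0}+\omega_r\Delta_r$, with $\omega_r\in[0,1]$. Assume this through time $t$.

The vectors $\Delta_r$ vanish on the other devices' channels. Every group thus outputs zero on those devices, and they return the weights they read.

At most $k$ groups have positive score, so device 1 drops all of them. Its submodel is at initialization and outputs zero. It returns $w_{r,0}+\Delta_r$ for each kept filter.

Rule (2) preserves the claim by convexity. Under rule (1), a filter kept by device 1 is still at initialization when the job is written, because no other device moves it. Its new coefficient is $\alpha$. This proves the claim.

At most $\rho m$ filters move, and each changes the output by at most $\|\Delta_r\|/\sqrt m$. This gives $|u_t(x)|\le\eta\rho\|y\|_\infty$. ∎

## C Proofs of Theorem 5.2 and Proposition 4.2

### C.1 A Step-wise Inequality

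Write $\Delta_t=W_t-W_0$, viewed as a vector, and fix a comparator $\Delta^*$. Let $K_t$ and $q_t$ be the Jacobian and the residual vector of job $t$ at $W_{\tau_t}$, each divided by $\sqrt{n_{i_t}}$. Then $\|K_t\|\le1$ and $\Delta_{t+1}=\Delta_t-\eta K_t^\top q_t$. Define
$$e_t=q_t-K_t(\Delta_{\tau_t}-\Delta^*).$$
Expanding the square, with $q_j=0$ for $j<0$, gives
$$\begin{aligned}\|\Delta_{t+1}-\Delta^*\|^2-\|\Delta_t-\Delta^*\|^2&\le-2\eta\langle q_t,q_t-e_t\rangle+2\eta\|q_t\|\|\Delta_t-\Delta_{\tau_t}\|+\eta^2\|q_t\|^2\\&\le-\eta\|q_t\|^2+\eta\|e_t\|^2+\eta^2(E+1)\|q_t\|^2+\eta^2\sum_{j=t-E}^{t-1}\|q_j\|^2.\end{aligned}$$
Since $\eta(2E+1)\le1/2$, summing gives, for every $T$,
$$\|\Delta_T-\Delta^*\|^2+\frac\eta2\sum_{t<T}\|q_t\|^2\le\|\Delta^*\|^2+\eta\sum_{t<T}\|e_t\|^2.\tag{7}$$

Let $e'_t$ be the vector $u_{\tau_t}-f_{M_t}(\cdot,W_{\tau_t})$ on the device's inputs, also divided by $\sqrt{n_{i_t}}$. Put $\Sigma=\sum_{t<T}(\|q_t\|^2+\|e'_t\|^2)$.

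If $T\ge2E$, some block of $2E$ consecutive updates contributes at most $4E\Sigma/T$ to this sum. Each device has a job $j$ in the second half of that block, and its read time lies within the block. The network is 1-Lipschitz in $W$. At the end of the block, that device's root mean squared error is therefore at most
$$\|q_j\|+\|e'_j\|+\eta\sum_{t\in\text{block}}\|q_t\|\le\big(\sqrt2+\eta\sqrt{2E}\big)\sqrt{4E\Sigma/T}.$$
Consequently,
$$\min_{t\le T}\mathrm{err}_t\le16E\Sigma/T.\tag{8}$$

### C.2 Linearization

Fix $T$ and let $m\to\infty$. In both settings, $f_{M_t}(\cdot,W_0)=O_P(1)$. By the Lipschitz bound and induction on $t\le T$, all residuals are $O_P(1)$. Every filter thus moves by $O_P(m^{-1/2})$, uniformly in $r$.

Let $J_M(W)$ denote the submodel's Jacobian. Homogeneity gives $f_M(W)=J_M(W)W$. Hence, on the inputs of device $i_t$,
$$\sqrt{n_{i_t}}\,e_t=J_{M_t}(W_{\tau_t})(W_0+\Delta^*)-y.$$
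Suppose the filter components of $\Delta^*$ are uniformly $O_P(m^{-1/2})$. An activation on a nonzero patch can change only if its initial preactivation is $O_P(m^{-1/2})$. There are $O_P(\sqrt m)$ such activations, and each changes the last display by $O_P(1/m)$. Therefore
$$\sqrt{n_{i_t}}\,e_t=f_{M_t}(W_0)+J_{M_t}(W_0)\Delta^*-y+o_P(1).\tag{9}$$
For mirrored initialization, this holds uniformly over mask sequences, since $f_M(W_0)=0$ for every union of groups.

Let $J_0$ be the full initial Jacobian on the pooled data, and put $\Delta^\circ=J_0^\top(J_0J_0^\top)^{-1}y$. Since $J_0J_0^\top\to H$, we have $\|\Delta^\circ\|^2\to Q$ in probability. The filter components of $\Delta^\circ$ are uniformly $O_P(m^{-1/2})$.

### C.3 The Upper Bounds

*Proof of Theorem 5.2(i).* Take $\Delta^*=\Delta^\circ$ and $T=\lceil1/(\eta\rho)\rceil$. Then $T\ge2E$ and $1\le\eta\rho T\le2$.

For each input, the gradient over the dropped filters has norm at most $\sqrt\rho$. By (9), with probability tending to one, $\|\Delta^*\|^2\le2Q$ and $\|e_t\|^2\le2\rho Q$ for all $t<T$. Inequality (7) gives
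$$\sum_{t<T}\|q_t\|^2\le12\rho QT,\qquad\max_{t\le T}\|\Delta_t\|\le4\sqrt Q.$$
Every group initially outputs zero, so $\|e'_t\|\le(\rho+\sqrt\rho)\|\Delta_{\tau_t}\|\le8\sqrt{\rho Q}$. Thus $\Sigma\le76\rho QT$, and (8) applies. ∎

*Proof of Proposition 4.2.* Take $\Delta^*=\Delta^\circ/\xi$. The mask $M_t$ is independent of $(a,W_0,W_{\tau_t})$. Each filter contributes $O_P(1/m)$ both to $J_0\Delta^*$ and to the change in output since initialization. Conditional on these weights, Chebyshev's inequality and (9) give
$$\sqrt{n_{i_t}}\,e_t=f_{M_t}(W_0)+o_P(1),\qquad\sqrt{n_{i_t}}\,e'_t=u_0-f_{M_t}(W_0)+o_P(1).$$
By independence of the signs, each coordinate of either leading term has second moment at most $\kappa^2$. Markov's inequality gives
$$\sum_{t<T}(\|e_t\|^2+\|e'_t\|^2)\le3T\kappa^2/\delta$$
with probability at least $1-\delta-o(1)$. Substitute this into (7) and (8). ∎

### C.4 The Matching Lower Bound

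*Proof of Theorem 5.2(ii).* Let $s=2$, and let $d$ be the least odd integer with $d\ge49/\rho^2$. Then $\sqrt d\le8/\rho$. Give device 1 the inputs $(x_z,0)\in\mathbb R^{d+1}$, with labels $Yz_1z_2$ for some $Y>0$. Give device 2 the last coordinate vector, with label zero.

We have $\sum_zz_1z_2x_z=0$. Thus $\Psi y=0$ whenever a filter is active on all or none of the $x_z$. Lemma A.1 gives $\nu(y)\le4\sqrt{3/d}<\rho$. By Theorem 5.1(ii), with probability tending to one,
$$\mathrm{err}_t\ge(1-\eta\rho)^2Y^2\ge Y^2/2\qquad\text{for all }t.$$

The new coordinate of a Gaussian filter is independent of the others. By Lemma A.1, each of the five inputs is the only active one with probability at least $c_2/(2\sqrt d)$. Hence $\lambda_0\ge c_2\rho/16$, and
$$y^\top H^{-1}y\le\frac{64Y^2}{c_2\rho}.$$
Choose $Y$ so that $y^\top H^{-1}y=Q$. Then $\mathrm{err}_t\ge c_2\rho Q/128$ for all $t$. ∎
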